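# Sharp local bounds on the true one-step progress of two approximate proximal point algorithms for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two approximate proximal point algorithms for monotone variational inequalities share a predictor and a step length but correct along different directions. Algorithm I is of forward-backward type and Algorithm II is of extra-gradient type. The known comparison, due in this setting to Tao (2007), orders two *lower bounds* for their progress. We compare the progress itself, for one step from a common point near a solution $u^*$. We assume that the proximal parameters are bounded, the relaxation factors stay in a compact subset of $(0,2)$, the operator $F$ is calm at $u^*$, and the projection is directionally differentiable at $u^*-F(u^*)$. The last condition holds for every closed convex semi-algebraic set. Up to an error $o(\|u-u^*\|^2)$, the progress of Algorithm II then lies between $c(\kappa)$ and $C(\kappa)$ times that of Algorithm I, where $\kappa$ is computable from the step and $c(\kappa)>3/4$. The lower constant improves when the projection is differentiable. All three constants are explicit and best possible for every $\kappa\in(0,1)$. Without directional differentiability, no constant works on either side. For an arbitrary closed convex set and a locally Lipschitz monotone operator, the bounds hold asymptotically for the ratio of the two amounts of progress, after almost every constant perturbation of the operator that leaves the problem solvable.

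**Key words:** Projection and contraction methods, Approximate proximal point algorithm, Monotone variational inequality, Prediction and correction, Metric projection

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$ be continuous and monotone. The problem VI$(\Omega,F)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1}$$

Write $P$ for the projection onto $\Omega$. From $u^k\in\Omega$, the proximal point algorithm (Rockafellar, 1976) moves to the solution of $v=P[u^k-\beta_kF(v)]$. Its approximate versions accept a predictor $\tilde v^k\ne u^k$ with an error $\xi^k$,

$$\tilde v^k=P[u^k-\beta_kF(\tilde v^k)+\xi^k], \tag{2}$$

provided that, for fixed $0<\nu<1\le\mu$,

$$|(u^k-\tilde v^k)^T\xi^k|\le\nu\|u^k-\tilde v^k\|^2,\qquad \|\xi^k\|\le\mu\|u^k-\tilde v^k\|. \tag{3}$$

Given a relaxation factor $\gamma_k\in(0,2)$, put

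$$d^k=u^k-\tilde v^k+\xi^k,\qquad \alpha_k=\gamma_k\frac{(u^k-\tilde v^k)^Td^k}{\|d^k\|^2}. \tag{4}$$

Algorithms I and II take as the next iterate, respectively,

$$u_{\rm I}^k=P[u^k-\alpha_kd^k],\qquad u_{\rm II}^k=P[u^k-\alpha_k\beta_kF(\tilde v^k)]. \tag{5}$$

They descend from the methods of Tseng (2000) and Korpelevich (1976). We call the data in Eqs.(2)~(5) a *step*, and call it *exact* if $\xi^k=0$. The progress of the two corrections towards a solution $u^*$ is

$$\theta_i^k=\|u^k-u^*\|^2-\|u_i^k-u^*\|^2,\qquad i={\rm I},{\rm II}. \tag{6}$$

Let $\Phi^k=2\alpha_k(u^k-\tilde v^k)^Td^k-\alpha_k^2\|d^k\|^2$ and $\Phi_i^k=\Phi^k+\|u^k-\alpha_kd^k-u_i^k\|^2$. The main result of (Tao, 2007) is

$$\theta_{\rm I}^k\ge\Phi_{\rm I}^k,\qquad\theta_{\rm II}^k\ge\Phi_{\rm II}^k,\qquad \Phi_{\rm II}^k\ge\Phi_{\rm I}^k+\|u_{\rm I}^k-u_{\rm II}^k\|^2. \tag{7}$$

This type of comparison goes back to (He *et al*., 2004) and was placed in general frameworks in (He *et al*., 2009; 2012). Ergodic $O(1/t)$ rates for both corrections are given in (Cai *et al*., 2014). To our knowledge, the comparisons in this literature concern lower bounds for the progress. An order between two lower bounds does not say how much Algorithm II really gains or loses. We determine both amounts near a solution.

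The answer depends on the step only through

$$\kappa_k=\sqrt{\gamma_k(2-\gamma_k)}\ \frac{(u^k-\tilde v^k)^Td^k}{\|u^k-\tilde v^k\|\,\|d^k\|}\in(0,1]. \tag{8}$$

For $0<\kappa<1$, define

$$c(\kappa)=\frac{2+\sqrt{1-\kappa}}{2+2\sqrt{1-\kappa}},\qquad c_*(\kappa)=1+\lambda_-,\qquad C(\kappa)=1+\lambda_+, \tag{9}$$

where $\lambda_-\in(-1/4,0)$ and $\lambda_+>0$ solve

$$\psi(\lambda):=\frac{(1+4\lambda)^2}{8\lambda^2(1+2\lambda)}=\frac{\kappa^2}{1-\kappa^2}. \tag{10}$$

All three constants are set to 1 at $\kappa=1$. Our hypotheses at a solution $u^*$ are the following.

**(H1)** $F$ is calm at $u^*$: for some $L$, $\|F(x)-F(u^*)\|\le L\|x-u^*\|$ for all $x\in\Omega$ near $u^*$.

**(H2)** $P$ is directionally differentiable at $x^*:=u^*-F(u^*)$.

Under (H1), (H2) and the parameter bounds stated at the end of this section, we will prove that, as $u^k\to u^*$,

$$\theta_{\rm II}^k\ge c(\kappa_k)\big(\theta_{\rm I}^k+\|u_{\rm I}^k-u_{\rm II}^k\|^2\big)-o(\|u^k-u^*\|^2), \tag{11}$$

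$$\theta_{\rm II}^k\le C(\kappa_k)\,\theta_{\rm I}^k+o(\|u^k-u^*\|^2). \tag{12}$$

If $P$ is differentiable at $x^*$, then also

$$\theta_{\rm II}^k\ge c_*(\kappa_k)\,\theta_{\rm I}^k-o(\|u^k-u^*\|^2). \tag{13}$$

Eq.(11) is the counterpart of the last inequality of Eq.(7) for the true progress. For exact steps with $\gamma_k=1.8$, the relaxation factor used in (Tao, 2007), the constants are $c\approx0.806$, $c_*\approx0.825$ and $C\approx2.80$. None of them can be improved. Unlike Eq.(7), our bounds are local and need (H2). We show that without (H2) they fail whatever positive constants are used, so they cannot be deduced from Eq.(7).

Section 2 collects the tools. Sections 3 and 4 analyze Algorithms I and II, and Section 5 proves the main result and its consequences. Section 6 establishes sharpness, and also answers the question left open at the end of (Tao, 2007).

Throughout, $\beta_k\in[\beta_{\min},\beta_{\max}]\subset(0,\infty)$ and $\gamma_k\in[\gamma_{\min},\gamma_{\max}]\subset(0,2)$. A *sequence of steps* need not consist of consecutive iterates. It may do so, since the iterates of either algorithm converge to a solution when one exists (Tao, 2007, Theorem 5).

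## 2 PRELIMINARIES

Let $N_\Omega(x)$ be the normal cone at $x\in\Omega$. The projection is non-expansive, and $P(x+z)=x$ if and only if $z\in N_\Omega(x)$. In particular $P(x^*)=u^*$. Moreover,

$$\|P(x)-x'\|^2\le\|x-x'\|^2-\|x-P(x)\|^2,\quad\forall x'\in\Omega. \tag{14}$$

For a step, write

$$e^k=u^k-\tilde v^k,\qquad w^k=e^k-\alpha_kd^k,\qquad \zeta^k=d^k-\beta_kF(\tilde v^k),\qquad m^k=u^k-\alpha_kd^k-u_{\rm I}^k.$$

Then $\zeta^k\in N_\Omega(\tilde v^k)$ and $m^k\in N_\Omega(u_{\rm I}^k)$.

**Lemma 1** The numbers $\alpha_k$ lie in a fixed compact subset of $(0,\infty)$, and $\kappa_k$ is bounded away from zero. For any solution $u^*$, the vectors $e^k$, $d^k$, $\tilde v^k-u^*$, $u_{\rm I}^k-u^*$ and $u_{\rm II}^k-u^*$ are $O(\|u^k-u^*\|)$. Furthermore,

$$\Phi^k=\kappa_k^2\|e^k\|^2,\qquad\|w^k\|^2=(1-\kappa_k^2)\|e^k\|^2, \tag{15}$$

$$\theta_{\rm I}^k=\Phi^k+\|m^k\|^2+2\alpha_k(d^k)^T(\tilde v^k-u^*)+2(m^k)^T(u_{\rm I}^k-u^*)\ge\Phi^k. \tag{16}$$

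**Proof** Eq.(3) gives $(e^k)^Td^k\ge(1-\nu)\|e^k\|^2$ and $(1-\nu)\|e^k\|\le\|d^k\|\le(1+\mu)\|e^k\|$. The bounds on $\alpha_k$ and $\kappa_k$ follow. Eq.(15) follows from Eqs.(4) and (8), and the equality in Eq.(16) follows by expanding squares.

Monotonicity and Eq.(1) give $F(\tilde v^k)^T(\tilde v^k-u^*)\ge0$. Since $\zeta^k$ is normal at $\tilde v^k$, we get $(d^k)^T(\tilde v^k-u^*)\ge0$. Together with $m^k\in N_\Omega(u_{\rm I}^k)$, this proves the inequality in Eq.(16). It also gives

$$(1-\nu)\|e^k\|^2\le(d^k)^T(u^k-u^*)\le(1+\mu)\|e^k\|\,\|u^k-u^*\|,$$

which bounds $e^k$, $d^k$ and $\tilde v^k-u^*$. Finally,

$$u_{\rm I}^k=P[\tilde v^k+w^k],\qquad u_{\rm II}^k=P[\tilde v^k+\alpha_k\zeta^k+w^k],\qquad \tilde v^k=P[\tilde v^k+\alpha_k\zeta^k].$$

So both corrected points are within $\|w^k\|\le\|e^k\|$ of $\tilde v^k$. ∎

Under (H2), let $P'(z)=\lim_{t\downarrow0}[P(x^*+tz)-u^*]/t$ and

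$$\Gamma=\{(x,z):P'(x+z)=x\}.$$

It is known that $P'$ is the proximal mapping of a convex function homogeneous of degree two; see (Noll, 1995) and (Rockafellar and Wets, 1998, Chapter 13). We prove the part that we need.

**Lemma 2** Assume (H2).

(i) If $t_k\downarrow0$, $(x_k,z_k)\to(x,z)$ and $-F(u^*)+t_kz_k\in N_\Omega(u^*+t_kx_k)$, then $(x,z)\in\Gamma$.

(ii) For $(x,z),(x',z')\in\Gamma$, we have $z^Tx\ge0$ and

$$z^Tx'\le\sqrt{z^Tx}\,\sqrt{z'^Tx'}. \tag{17}$$

**Proof** In (i) we have $P[x^*+t_k(x_k+z_k)]=u^*+t_kx_k$. Non-expansiveness and (H2) give $P'(x+z)=x$.

For (ii), take finitely many $(x_i,z_i)\in\Gamma$ and put

$$x_i(t)=\frac{P[x^*+t(x_i+z_i)]-u^*}{t},\qquad z_i(t)=x_i+z_i-x_i(t).$$

These converge to $x_i$ and $z_i$ as $t\downarrow0$, and $-F(u^*)+tz_i(t)\in N_\Omega(u^*+tx_i(t))$. Sum the normality inequalities around a cycle. The terms in $F(u^*)$ cancel, and in the limit $\sum_iz_i^T(x_{i+1}-x_i)\le0$. Thus $\Gamma$ is cyclically monotone.

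Every cyclically monotone set lies in the graph of $\partial h$ for some closed proper convex function $h$ (Rockafellar, 1970, Theorem 24.8). Since $(0,0)\in\Gamma$, we may take $h(0)=0$, and then $h\ge0$. As $\Gamma$ is a cone, the function $\sigma\mapsto h(\sigma x)$ has the subgradient $\sigma z^Tx$ at each $\sigma\ge0$. Hence $h(\sigma x)=\sigma^2z^Tx/2$, and $z^Tx\ge0$. The subgradient inequality at $x$ now gives

$$\sigma z^Tx'\le h(\sigma x')-h(x)+z^Tx=\tfrac12(\sigma^2z'^Tx'+z^Tx),\quad\forall\sigma>0.$$

Divide by $\sigma$ and take the infimum to obtain Eq.(17). ∎

**Lemma 3** The constants in Eq.(9) are well defined and continuous on $(0,1]$. The functions $c$ and $c_*$ are increasing and exceed $3/4$, and $C$ is decreasing.

**Proof** For $0<\ell<1/4$,

$$\psi(-\ell)=(1-4\ell)\cdot\frac{1-4\ell}{1-2\ell}\cdot\frac1{8\ell^2}$$

decreases strictly from $\infty$ to 0. For $\lambda>0$, so does $\psi(\lambda)=1/\lambda+1/[8\lambda^2(1+2\lambda)]$. This proves the claims for $c_*$ and $C$. Those for $c$ follow from its formula. ∎

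**Remark 1** (H2) holds at every solution if $\Omega$ is semi-algebraic. Indeed, each coordinate of $[P(x^*+tz)-u^*]/t$ is then a bounded semi-algebraic function of $t>0$, and such a function has a limit at $0$ (Bochnak *et al*., 1998). This covers ellipsoids, second-order cones, the semidefinite cone, polyhedra, and their finite products and intersections. No constraint qualification or strict complementarity is required.

## 3 PRELIMINARY ANALYSIS FOR ALGORITHM I

In this section and the next, assume (H1) and (H2), and translate so that $u^*=0$. Take a sequence of steps with $t_k=\|u^k\|\to0$. By Lemma 1 and (H1), we can pass to a subsequence along which

$$\frac1{t_k}\big(\tilde v^k,\ e^k,\ d^k,\ u_{\rm I}^k,\ u_{\rm II}^k,\ F(\tilde v^k)-F(0)\big)\to(v,e,d,p,q,f) \tag{18}$$

and $(\alpha_k,\beta_k,\kappa_k)\to(\alpha,\beta,\kappa)$, with all three limits positive. Let $\theta_{\rm I}$, $\theta_{\rm II}$, $\Phi$ be the limits of $\theta_{\rm I}^k/t_k^2$, $\theta_{\rm II}^k/t_k^2$, $\Phi^k/t_k^2$. Put

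$$w=e-\alpha d,\qquad y=v+w,\qquad m=y-p,\qquad A=\alpha(d-\beta f).$$

**Theorem 1** We have $(v,A/(\alpha\beta))\in\Gamma$, so that $a:=\sqrt{A^Tv}$ is defined. Moreover,

$$m^Tp=0,\qquad m^Tx\le0\ \text{ for all $x$ in the range of }P', \tag{19}$$

$$\theta_{\rm I}\ge\Phi+\|m\|^2+2a^2. \tag{20}$$

**Proof** The vector $\zeta^k/\beta_k$ is normal at $\tilde v^k$ and equals $-F(0)+t_k[d/\beta-f+o(1)]$. The first claim follows from Lemma 2.

The vectors $m^k/t_k\in N_\Omega(u_{\rm I}^k)$ converge to $m$, and $u_{\rm I}^k\to0$. Hence $m\in N_\Omega(0)$. Both $p$ and the values of $P'$ are limits of positive multiples of points of $\Omega$, so their inner products with $m$ are non-positive. Also $(m^k)^Tu_{\rm I}^k\ge0$ gives $m^Tp\ge0$. This proves Eq.(19).

Monotonicity gives $f^Tv\ge0$, hence $\alpha d^Tv\ge a^2$. Dividing Eq.(16) by $t_k^2$ and passing to the limit proves Eq.(20). ∎

## 4 PRELIMINARY ANALYSIS FOR ALGORITHM II

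Put $X=y-q$, $B=A+X$ and $\Delta=X^T(q-v)$.

**Theorem 2** We have $(q,B/(\alpha\beta))\in\Gamma$, so that $b:=\sqrt{B^Tq}$ is defined. Moreover,

$$\theta_{\rm II}-\theta_{\rm I}=\|X\|^2-\|m\|^2+2X^Tq,\qquad \|p-q\|^2=\|X\|^2-\|m\|^2+2m^Tq, \tag{21}$$

$$(a-b)^2\le\Delta=X^Tw-\|X\|^2, \tag{22}$$

$$b^2-ab\le X^Tq\le\Delta+a\sqrt\Delta. \tag{23}$$

**Proof** The vector $(u^k-u_{\rm II}^k)/(\alpha_k\beta_k)-F(\tilde v^k)$ is normal at $u_{\rm II}^k$. Since $B=v+e-q-\alpha\beta f$, it equals $-F(0)+t_k[B/(\alpha\beta)+o(1)]$. Lemma 2 gives the first claim, and also

$$A^Tq\le ab,\qquad B^Tv\le ab.$$

We have $y=p+m=q+X$ and $m^Tp=0$. Therefore

$$\theta_{\rm II}-\theta_{\rm I}=\|p\|^2-\|q\|^2=\|q+X\|^2-\|m\|^2-\|q\|^2.$$

Also $p-q=X-m$ and $m^TX=\|m\|^2-m^Tq$. These facts give Eq.(21).

Next, $\Delta=(B-A)^T(q-v)\ge a^2+b^2-2ab$ and $q-v=w-X$, which gives Eq.(22). Finally, $X^Tq=b^2-A^Tq\ge b^2-ab$, and

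$$X^Tq=\Delta+B^Tv-a^2\le\Delta+a(b-a)\le\Delta+a\sqrt\Delta.\qquad∎$$

## 5 MAIN THEORETICAL RESULT

**Theorem 3** Let $u^*$ be a solution satisfying (H1) and (H2). Then Eqs.(11) and (12) hold for every sequence of steps with $u^k\to u^*$. If $P$ is differentiable at $x^*$, Eq.(13) holds as well.

**Proof** If one of the assertions fails, it fails by at least $\varepsilon t_k^2$ along a subsequence, for some $\varepsilon>0$. Pass to a further subsequence as in Eq.(18). By Lemma 3, it suffices to prove

$$\theta_{\rm II}\ge c(\kappa)(\theta_{\rm I}+\|p-q\|^2),\qquad\theta_{\rm II}\le C(\kappa)\theta_{\rm I},$$

and, in the differentiable case, $\theta_{\rm II}\ge c_*(\kappa)\theta_{\rm I}$. Since $q$ is in the range of $P'$, Eq.(19) gives $m^Tq\le0$.

If $\kappa=1$, then $w=0$ by Eq.(15), and $X=0$ by Eq.(22). Eq.(21) gives $\|p-q\|^2\le-\|m\|^2$. So $p=q$, and all three claims hold.

Now let $\kappa<1$ and $\tau=\kappa^2/(1-\kappa^2)$. By Eq.(15), $\Phi=\tau\|w\|^2$. For $0<\ell<1/4$, put $J=1/(2\ell)-2>0$ and $\delta=a-b$. Eqs.(22) and (23) give

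$$2\ell a^2+2X^Tq\ge2\ell a^2-2a\delta+2\delta^2\ge-J\delta^2\ge-J\Delta. \tag{24}$$

*The lower bound.* Let $s=\sqrt{1-\kappa}$ and $\ell=1-c(\kappa)=s/[2(1+s)]$. Then

$$J=\frac{1-s}s,\qquad\ell+J=\frac{2-s^2}{2s(1+s)},\qquad\tau=\frac{(1-s^2)^2}{s^2(2-s^2)},$$

so that $J^2=4\ell\tau(\ell+J)$. Use Eqs.(20) and (21) with $m^Tq\le0$, then Eq.(24), then Eq.(22):

$$\begin{aligned}
\theta_{\rm II}-(1-\ell)(\theta_{\rm I}+\|p-q\|^2)
&\ge\ell\Phi+\ell\|X\|^2+2\ell a^2+2X^Tq\\
&\ge\ell\Phi+\ell\|X\|^2-J\Delta\\
&\ge\ell\Phi+(\ell+J)\|X\|^2-J\|X\|\,\|w\|\\
&\ge\Big(\ell\tau-\frac{J^2}{4(\ell+J)}\Big)\|w\|^2=0.
\end{aligned}$$

*The upper bound.* Let $\lambda=\lambda_+$ and $j=2+1/(2\lambda)$. Then $j^2/[4(j-1)]=\lambda\psi(\lambda)=\lambda\tau$. By Eqs.(20)~(23),

$$\begin{aligned}
\theta_{\rm II}-\theta_{\rm I}&\le\|X\|^2+2\Delta+2a\sqrt\Delta\le\|X\|^2+j\Delta+2\lambda a^2\\
&\le j\|X\|\,\|w\|-(j-1)\|X\|^2+2\lambda a^2\\
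&\le\frac{j^2\|w\|^2}{4(j-1)}+2\lambda a^2=\lambda(\Phi+2a^2)\le\lambda\theta_{\rm I}.
\end{aligned}$$

*The differentiable case.* The range of $P'$ is now a subspace containing $v$ and $q$. By Eq.(19), $m$ is orthogonal to $v$, $q$ and $p$. For $x=p-q=X-m$ it follows that

$$\|x\|^2=\|X\|^2-\|m\|^2,\qquad\Delta=x^T(q-v)=x^T(w-X)=x^Tw-\|x\|^2.$$

Take $\ell=-\lambda_-$, for which $J^2/[4(1+J)]=\ell\psi(-\ell)=\ell\tau$. Eqs.(20), (21) and (24) give

$$\theta_{\rm II}-(1-\ell)\theta_{\rm I}\ge\ell\Phi+\|x\|^2-J\Delta\ge\ell\Phi+(1+J)\|x\|^2-J\|x\|\,\|w\|\ge\ell\Phi-\frac{J^2\|w\|^2}{4(1+J)}=0.\qquad∎$$

A first consequence is that a local linear contraction estimate for either algorithm transfers to the other.

**Corollary 1** Assume (H1) and (H2). Consider any family of steps with $\kappa_k\ge\kappa_0>0$ whose starting points accumulate at $u^*$. Let $Q_i$ be the upper limit of $\|u_i^k-u^*\|/\|u^k-u^*\|$ over this family as $u^k\to u^*$. Then

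$$c(\kappa_0)(1-Q_{\rm I}^2)\le1-Q_{\rm II}^2\le C(\kappa_0)(1-Q_{\rm I}^2).$$

In particular, $Q_{\rm II}^2\le\frac14+\frac34Q_{\rm I}^2$.

**Proof** Theorem 3 holds for every sequence of steps, so its error terms are uniform over the family. Divide by $\|u^k-u^*\|^2$, use $\theta_{\rm I}^k\ge0$ and Lemma 3, and take lower limits. ∎

The error terms become relative errors under the following local error bound, which holds whenever $F$ is strongly monotone.

**(H3)** For some $L'$, $\|x-u^*\|\le L'\|r\|$ whenever $x\in\Omega$, $r\in F(x)+N_\Omega(x)$, and $\|x-u^*\|+\|r\|$ is small enough.

**Corollary 2** Under (H1)~(H3), every sequence of steps with $u^k\to u^*$ satisfies

$$c(\kappa_k)-o(1)\le\theta_{\rm II}^k/\theta_{\rm I}^k\le C(\kappa_k)+o(1).$$

If $P$ is differentiable at $x^*$, then $c$ can be replaced by $c_*$.

**Proof** Apply (H3) to $r=d^k/\beta_k\in F(\tilde v^k)+N_\Omega(\tilde v^k)$. It gives $\|\tilde v^k-u^*\|=O(\|e^k\|)$, hence $\|u^k-u^*\|=O(\|e^k\|)$. By Lemma 1, $\theta_{\rm I}^k\ge\kappa_k^2\|e^k\|^2$ is at least a fixed positive multiple of $\|u^k-u^*\|^2$ for large $k$. Divide Eqs.(11)~(13) by $\theta_{\rm I}^k$. ∎

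For generic problems, no regularity of $\Omega$ is needed. The next proof combines the normal map of Robinson (1992) with a Sard-type argument, in the spirit of (Spingarn and Rockafellar, 1979).

**Corollary 3** Let $\Omega$ be any nonempty closed convex set, and let $F$ be monotone and locally Lipschitz. For Lebesgue-almost every $\omega\in\mathbb R^n$, the following holds. If $u^*$ solves VI$(\Omega,F+\omega)$, then every sequence of steps for that problem with $u^k\to u^*$ satisfies

$$c_*(\kappa_k)-o(1)\le\theta_{\rm II}^k/\theta_{\rm I}^k\le C(\kappa_k)+o(1).$$

**Proof** The map $H(x)=F(P(x))+x-P(x)$ is locally Lipschitz on $\mathbb R^n$. Let $Z$ be the set of points where $P$ or $H$ is not differentiable, or where the derivative of $H$ is singular. By Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3), $H(Z)$ has measure zero.

Suppose $-\omega\notin H(Z)$ and $u^*$ is a solution. The point $x^*=u^*-F(u^*)-\omega$ satisfies $H(x^*)=-\omega$, so $x^*\notin Z$. Thus $P$ is differentiable at $x^*$, and there is $L'$ with $\|x'-x^*\|\le L'\|H(x')+\omega\|$ for $x'$ near $x^*$.

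Now let $r=F(x)+\omega+z$ with $z\in N_\Omega(x)$, and let $\|x-u^*\|+\|r\|$ be small. Then $x'=x+z$ is near $x^*$, $P(x')=x$ and $H(x')+\omega=r$. Hence $\|x-u^*\|\le\|x'-x^*\|\le L'\|r\|$. This is (H3) for $F+\omega$, and Corollary 2 applies. ∎

## 6 SHARPNESS AND EXAMPLES

Fix $\kappa\in(0,1)$ and let $\gamma=1+\sqrt{1-\kappa^2}$. An exact step with $\gamma_k=\gamma$ has $\alpha_k=\gamma$ and $\kappa_k=\kappa$. As before, $\tau=\kappa^2/(1-\kappa^2)=\gamma(2-\gamma)/(1-\gamma)^2$. The next lemma builds variational inequalities with prescribed limiting behaviour.

**Lemma 4** Let $K\subset\mathbb R^l$ be a closed convex cone. Let $\varphi:\mathbb R^l\to[0,\infty)$ be convex, with $\varphi(t_kx)=t_k^2\varphi(x)$ for all $x$ and some sequence $t_k\downarrow0$. Choose $v,q\in K$, $A\in\gamma\partial\varphi(v)$ and $B\in\gamma\partial\varphi(q)$, and put

$$y=q+B-A,\qquad p=P_K(y),\qquad e=\frac{y-v}{1-\gamma}.$$

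Suppose $v+e\in\operatorname{int}K$. Define

$$T_{\rm I}=\tau\|y-v\|^2+\|y-p\|^2+2A^Tv,\qquad T_{\rm II}=T_{\rm I}+\|p\|^2-\|q\|^2, \tag{25}$$

$$\Omega=\{(x,x',x'')\in K\times\mathbb R\times\mathbb R:\ x''\ge\varphi(x)\}.$$

For every $\varepsilon>0$, there is a strongly monotone affine $F$ with $F(0)=(0,0,1)$, and hence with solution $u^*=0$, that has the following property. There are $\varepsilon'\in(0,\varepsilon)$ and exact steps with $\beta_k=1$, $\gamma_k=\gamma$ such that $u^k/t_k$ has a nonzero limit and $\theta_i^k/t_k^2\to T_i+\varepsilon'$ for $i={\rm I},{\rm II}$.

**Proof** For small $\eta>0$, put

$$\sigma=\frac{\eta+A^Tv}{\gamma}-e^Tv,\qquad V=(v,1/\eta),\qquad E=(e,\eta\sigma),\qquad G=\gamma E-(A,0).$$

Then $G^TV=\eta$ and $V+E\neq0$. Write $V+(1-\gamma)E=(y,y')$. The matrix

$$M=\frac{GV^T-VG^T+\eta I}{\gamma\|V\|^2}$$

has a positive definite symmetric part, and $MV=G/\gamma$. Define $F(x,x',x'')=(M(x,x'),\,1+x'')$.

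Fix $D>\varphi(v+e)$ and write $t=t_k$. Note that $\partial\varphi(tx)=t\,\partial\varphi(x)$. For large $k$, set

$$\tilde v^k=(tV,t^2\varphi(v)),\qquad\zeta^k=(1-Dt^2)(tA/\gamma,0,-1)\in N_\Omega(\tilde v^k),\qquad u^k=\tilde v^k+F(\tilde v^k)+\zeta^k.$$

Eq.(2) holds with $\xi^k=0$, and

$$u^k=\big(t(V+E)+O(t^3),\ t^2(2\varphi(v)+D)\big).$$

Hence $u^k\ne\tilde v^k$. By the choice of $D$ and because $v+e\in\operatorname{int}K$, we have $u^k\in\Omega$ for large $k$.

For Algorithm I, $u^k-\gamma d^k=t(y,y',0)+O(t^2)$. The cone $\hat K=K\times\mathbb R\times\mathbb R_+$ contains $\Omega$. The projection of $t(y,y',0)$ onto $\hat K$ is $t(p,y',0)$, which is within $t^2\varphi(p)$ of $\Omega$. Apply Eq.(14) to $\hat K$, with $x=t(y,y',0)$ and $x'=P(x)$. It gives $\|P(x)-t(p,y',0)\|^2=O(t^3)$. Thus $u_{\rm I}^k/t\to(p,y',0)$.

For Algorithm II, the vector $(tB,0,-\gamma)$ is normal to $\Omega$ at $(tq,ty',t^2\varphi(q))$. The sum of this point and this vector differs by $O(t^2)$ from

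$$u^k-\gamma F(\tilde v^k)=(t(y+A),ty',-\gamma)+O(t^2),$$

because $y+A=q+B$. Non-expansiveness gives $u_{\rm II}^k/t\to(q,y',0)$.

Consequently $(\theta_{\rm II}^k-\theta_{\rm I}^k)/t^2\to\|p\|^2-\|q\|^2$, and

$$\theta_{\rm I}^k/t^2\to\gamma(2-\gamma)\|E\|^2+2\gamma E^TV+\|y-p\|^2=T_{\rm I}+2\eta+\gamma(2-\gamma)\eta^2\sigma^2.$$

Taking $\eta$ small completes the proof. ∎

**Theorem 4** Let $\kappa\in(0,1)$ and $\varepsilon>0$. Each of the following occurs for some strongly monotone affine $F$ and some sequence of exact steps with $\kappa_k=\kappa$ and $u^k\to u^*$, along which $\theta_{\rm I}^k/\|u^k-u^*\|^2$ has a positive limit.

(i) $\Omega\subset\mathbb R^4$ is semi-algebraic, and $\lim\theta_{\rm II}^k/\theta_{\rm I}^k<c(\kappa)+\varepsilon$.

(ii) $\Omega\subset\mathbb R^3$, $P$ is differentiable at $x^*$, and $\lim\theta_{\rm II}^k/\theta_{\rm I}^k<c_*(\kappa)+\varepsilon$.

(iii) $\Omega\subset\mathbb R^3$, $P$ is differentiable at $x^*$, and $\lim\theta_{\rm II}^k/\theta_{\rm I}^k>C(\kappa)-\varepsilon$.

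(iv) $\Omega\subset\mathbb R^3$ is closed and convex, and $\lim\theta_{\rm II}^k/\theta_{\rm I}^k<\varepsilon$.

(v) $\Omega\subset\mathbb R^3$ is closed and convex, and $\lim\theta_{\rm II}^k/\theta_{\rm I}^k>1/\varepsilon$.

Hence all three constants in Theorem 3 are optimal, and without (H2) no positive constants can replace them.

**Proof** By Lemma 4, it suffices to compute $T_{\rm II}/T_{\rm I}$ for suitable data with $T_{\rm I}>0$.

(i) Let $s=\sqrt{1-\kappa}$ and $g=(-g_1,g_2)$, with $g_1,g_2>0$ and $\|g\|^2=\kappa$. Take

$$K=\{x\in\mathbb R^2:x_1\le0\},\qquad\varphi(x)=\frac{(g^Tx)^2}{2\gamma},\qquad q=(0,1/g_2),\qquad v=q+\frac s\kappa g.$$

Then $B=g$, $A=(1+s)g$, $y=q-sg$ and $p=(0,1/g_2-sg_2)$. Since $y-v=-s(1+\kappa)g/\kappa$ and $\gamma>1$, both $v$ and $e$ have negative first coordinates. So $v+e\in\operatorname{int}K$. Eq.(25) gives

$$T_{\rm I}=\kappa(1+\kappa)+s^2g_1^2+2(1+s)^2=4(1+s)-s^2g_2^2,\qquad T_{\rm II}=4+2s.$$

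The ratio tends to $c(\kappa)$ as $g_2\downarrow0$.

(ii), (iii) Let $\lambda=\lambda_-$ or $\lambda_+$, respectively, and $Q=1+4\lambda>0$. Take $K=\mathbb R$, $\varphi(x)=Qx^2/(2\gamma)$, $v=1$ and $q=1+2\lambda$. Then $\Omega$ is bounded by a parabolic cylinder, and $P$ is smooth near $x^*=(0,0,-1)$ by the implicit function theorem. Here

$$p=y,\qquad y-q=2\lambda Q,\qquad y-v=4\lambda(1+2\lambda).$$

Using $\tau=\psi(\lambda)$, we find

$$T_{\rm I}=2Q[Q(1+2\lambda)+1],\qquad T_{\rm II}-T_{\rm I}=2\lambda Q(2\lambda Q+2+4\lambda)=\lambda T_{\rm I}.$$

(iv), (v) For $\rho\in(0,1)$, let $\varphi$ be the even convex function with $\varphi(0)=0$ and slope $\rho^{j+1}$ on $(\rho^j,\rho^{j-1})$, for all $j\in\mathbb Z$. Then $\varphi(\rho x)=\rho^2\varphi(x)$ and $\partial\varphi(1)=[\rho^2,\rho]$. Take $K=\mathbb R$, $t_k=\rho^k$ and $v=q=1$. Eq.(25) becomes

$$T_{\rm I}=2A+\tau(B-A)^2,\qquad T_{\rm II}=2B+(1+\tau)(B-A)^2.$$

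As $\rho\downarrow0$, the ratio tends to 0 for $(A,B)=(\gamma\rho,\gamma\rho^2)$, and to $\infty$ for $(A,B)=(\gamma\rho^2,\gamma\rho)$. ∎

**Remark 2** The sets in (iv) and (v) have corners accumulating at a geometric rate. Shapiro (1994) used this device to construct a projection that is not directionally differentiable.

Tao (2007) asked whether the last inequality in Eq.(7) can be strict while the first two are equalities. It can.

**Example 1** Let

$$\Omega=\{x\in\mathbb R^3:x_2\ge0,\ x_1+x_2\ge0,\ x_1\le x_3\},\qquad F(x)=(x_1-4x_3,\ x_2+8x_3,\ 4x_1-8x_2).$$

The linear map $F$ is monotone, since $x^TF(x)=x_1^2+x_2^2$. As $\Omega$ is a cone containing $(1,0,1)$, a solution must satisfy $x^TF(x)=0$ and $(1,0,1)^TF(x)\ge0$. These conditions force $x=0$, so $u^*=0$ is the only solution.

Take $u^k=(-6,6,1)$, $\beta_k=1$, $\xi^k=0$ and $\gamma_k=3/2$. Then

$$\tilde v^k=(0,0,1),\qquad u_{\rm I}^k=P(3,-3,1)=(2,0,2),\qquad u_{\rm II}^k=P(0,-6,1)=(0,0,1).$$

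These three projections are certified by the normal vectors $(-2,-2,0)$, $(1,-3,-1)$ and $(0,-6,0)$. We obtain $\Phi^k=54$ and

$$\theta_{\rm I}^k=\Phi_{\rm I}^k=65,\qquad\theta_{\rm II}^k=\Phi_{\rm II}^k=72,\qquad\Phi_{\rm II}^k-\Phi_{\rm I}^k=7>5=\|u_{\rm I}^k-u_{\rm II}^k\|^2.$$

## 7 CONCLUSION

Under the standing parameter bounds, we have found the best constants comparing the true progress of Algorithms I and II near a solution satisfying (H1) and (H2). Up to an error $o(\|u^k-u^*\|^2)$, Algorithm II retains more than three quarters of the progress of Algorithm I and exceeds it by at most the factor $C(\kappa_k)$. Under a local error bound, and for generic locally Lipschitz problems on arbitrary closed convex sets, these bounds hold asymptotically for the ratio itself.

The results concern two corrections made from the same point, and sharpness is proved over sequences of such steps. We do not claim that the extreme ratios persist along a single run, and we do not compare the iteration counts of two separate runs. The best constants for steps with $\theta_{\rm I}^k=o(\|u^k-u^*\|^2)$, or with unbounded $\beta_k$, are not determined here.
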